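# Linear Causal Representation Learning from Six Samples per Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear causal representation learning (CRL) recovers latent features and their causal graph from environments whose causal weights and non-Gaussian noise laws differ freely. The existing guarantees first learn the distribution of each environment, so every environment must be large. We show that this is unnecessary, and we determine how small environments can be. Six samples per environment identify the graph, and the features up to surrounding-node ambiguity, for every latent dimension and every graph. Six is a sharp threshold for polynomial sample complexity. Fix the dimension and let $\gamma$ measure the non-Gaussianity of the noise. With six samples each, a number of environments polynomial in $1/\gamma$ and the inverse accuracy suffices. With five samples each, no polynomial number suffices, even to orient one edge between two observed variables. We also give a polynomial-time spectral algorithm that uses $2d+4$ samples from each of $K$ environments, where $d$ is the latent dimension, and converges at rate $K^{-1/2}$.

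## 1 Introduction

Causal representation learning seeks the latent variables behind raw measurements, together with the causal relations among them (Schölkopf et al., 2021). Its main resource is heterogeneity: the same system is observed in several environments, and what stays fixed across them reveals the structure. Yet the most heterogeneous data often come in small groups. When each patient, document or experimental batch has its own mechanisms, one can collect more environments, but not more samples from a given one. Every new environment then brings new unknown weights and new unknown noise laws. This is an incidental parameter problem (Neyman and Scott, 1948) with infinite-dimensional incidental parameters. We ask whether CRL remains possible, and how many samples an environment must contribute.

### Literature overview

Jin and Syrgkanis (2024) introduced linear CRL from general environments. They identified the graph exactly and the features up to the surrounding-node ambiguity of Varıcı et al. (2023), and showed that this ambiguity is unavoidable. Chen, Liu and Wang (2026), our starting point, allowed the noise laws to change arbitrarily between environments. Their algorithm proceeds by topological ordering, pruning and disentanglement, and they name its statistical complexity as a direction for further work. Both algorithms run independent component analysis (ICA) within each environment. Their guarantees therefore need the sample size $n$ per environment to tend to infinity.

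Other results share this requirement. Ng et al. (2025) treat nonparametric mixing when the distribution of each environment is known. Finite-sample bounds exist for single-node interventions (Acartürk et al., 2024), multi-node interventions (Lee et al., 2026) and Gaussian ICA with changing variances (Bi et al., 2026). These concern more structured changes than ours.

Small groups have been studied under other assumptions. Guo et al. (2023) recover a graph on observed variables from two samples per environment when the mechanisms are drawn independently of one another. Reizinger et al. (2025) connect this idea to representation learning. We assume no such independence. Vandermeulen and Scott (2019) show that an unrestricted mixture with $m$ components needs groups of size $2m-1$ to be identifiable. Our mixtures can have a continuum of components, and we recover only the structure they share. The number six also appears in Zinger's (1956) work on recognizing normality from standardized small samples (see also Zinger and Linnik, 1964), where all groups share one location–scale family.

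### Our contributions

- **Identifiability.** Six samples per environment give the same identification guarantee as infinitely many, whatever the dimension and the in-degrees (Theorem 2.6).
- **A sharp threshold.** In fixed dimension, polynomially many environments suffice if and only if $n\ge6$ (Theorem 2.7).
- **Nonlinear encoders.** Six samples also certify that a given nonlinear encoder yields a linear causal model in almost every environment (Theorem 3.3).
- **An efficient algorithm.** With $n=2d+4$, a spectral method attains the parametric rate without running ICA in any environment. It allows discrete noise (Theorem 3.4).

**Notation.** Let $[d]=\{1,\dots,d\}$. For a directed acyclic graph (DAG) $\mathcal G$ on $[d]$, let $|\mathcal G|$ be its number of edges, and let $\mathrm{pa}(i)$ and $\mathrm{ch}(i)$ be the parents and children of $i$. Put $\mathrm{sur}(i)=\{j\in\mathrm{pa}(i):\mathrm{ch}(i)\subseteq\mathrm{ch}(j)\}$. A bar adds the node itself, as in $\overline{\mathrm{pa}}(i)=\mathrm{pa}(i)\cup\{i\}$. We write $\mathbb R^A$ for the vectors supported on $A$, $\kappa_r$ for the $r$-th cumulant, and $\mathcal H_L$ for the $d\times d$ matrices with singular values in $[1/L,L]$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $(d,L)$ and may change between occurrences.

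## 2 Problem Setup and Identifiability Analysis

In environment $k\in[K]$ we observe $n$ independent copies of $x^{(k)}\in\mathbb R^p$, where

$$
y^{(k)}=W^{(k)\top}y^{(k)}+z^{(k)},\qquad x^{(k)}=Hy^{(k)}. \tag{1}
$$

The mixing matrix $H\in\mathbb R^{p\times d}$ and the DAG $\mathcal G$ are shared, and $W^{(k)}_{ji}=0$ unless $j\in\mathrm{pa}(i)$. The noise $z^{(k)}$ has independent components, whose means, scales and shapes may all depend on $k$.

An *environment* is a pair consisting of a weight matrix and a noise law. Environments are drawn independently from an unknown law $\Pi$, under which the weights and noise laws of all nodes may be arbitrarily dependent. A *model* is a triple $(H,\mathcal G,\Pi)$. If $P$ is the law of $x$ in an environment, the data are $K$ independent draws from

$$
Q_n=\mathbb E_\Pi\,P^{\otimes n}.
$$

Write $U=(I-W)^\top$, with rows $u_i\in\mathbb R^{\overline{\mathrm{pa}}(i)}$, so that $z=Uy$.

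**Assumption 2.1.** Almost surely, the noise components have positive finite variances and at most one is Gaussian.

**Assumption 2.2.** For each $i$, no proper subspace of $\mathbb R^{\overline{\mathrm{pa}}(i)}$ contains $u_i$ almost surely.

**Assumption 2.3.** $H$ has full column rank.

**Assumption 2.4.** For some $L\ge1$, almost surely all $|W_{ji}|\le L$, and each noise component has a Lipschitz density $q$ with $q(t)+|q'(t)|\le Le^{-|t|/L}$ almost everywhere.

Assumptions 2.1–2.3 correspond to those of Chen et al. (2026). In particular, when $\Pi$ is uniform on finitely many environments, Assumption 2.2 is node-level non-degeneracy. Assumption 2.4 is an added regularity condition, which Theorem 3.4 does not need.

The data span the column space of $H$ with probability tending to one. Under Assumption 2.4 they do so almost surely once $nK\ge d$. We choose orthonormal coordinates on this space and take $p=d$ from now on.

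**Definition 2.5.** Write $(\hat H,\hat{\mathcal G})\sim_{\mathrm{sur}}(H,\mathcal G)$ if there is a graph isomorphism $\pi:\mathcal G\to\hat{\mathcal G}$ such that

$$
(\hat H^{-1}H)_{\pi(i),j}=0\quad\text{whenever } j\notin\overline{\mathrm{sur}}(i).
$$

Call $(\hat H,\hat{\mathcal G})$ *$\varepsilon$-correct* if $\hat H\in\mathcal H_L$ and, for some isomorphism $\pi$, these entries are at most $\varepsilon$ in absolute value.

**Theorem 2.6.** *If two models satisfy Assumptions 2.1–2.4 and have the same law $Q_6$, then $(H',\mathcal G')\sim_{\mathrm{sur}}(H,\mathcal G)$.*

A node may have far more than six parents. In that case no environment has enough data even to regress the node on its parents.

To count environments, we quantify the assumptions. For $\gamma\in(0,1]$, let $\mathcal C(d,L,\gamma)$ consist of the models that satisfy Assumption 2.4 with constant $L$ and in which:

- $H\in\mathcal H_L$;
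- $\mathbb E_\Pi(u_i\cdot b)^2\ge|b|^2/L$ for all $i$ and all $b\in\mathbb R^{\overline{\mathrm{pa}}(i)}$;
- almost surely, all but at most one noise component satisfy $|\kappa_3|+|\kappa_4|\ge\gamma$.

Let $K^*(n,\gamma,\varepsilon)$ be the least $K$ for which some estimator is $\varepsilon$-correct with probability at least $2/3$ under every model in $\mathcal C(d,L,\gamma)$. It is infinite if there is no such $K$.

**Theorem 2.7.** *There is an absolute constant $L_0$ such that the following holds for all $d\ge2$, $L\ge L_0$ and $0<\varepsilon<1/(L\sqrt d)$.*

*(a) If $n\ge6$, then $K^*(n,\gamma,\varepsilon)\le C(\gamma\varepsilon)^{-C}$. More precisely, whenever $K\ge C(\gamma\varepsilon)^{-C}$, Algorithm 1 is $\varepsilon$-correct with probability at least $1-CK^{-1/2}$ throughout $\mathcal C(d,L,\gamma)$.*

*(b) If $n\le5$, then $\gamma^aK^*(n,\gamma,\varepsilon)\to\infty$ as $\gamma\to0$, for every $a>0$.*

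The proof of (a) needs only independence between groups. It therefore also covers any deterministic sequence of environments, with $\Pi$ its empirical law. Theorem 2.6 is proved in Appendix A, and Theorem 2.7 in Appendices B and C.

## 3 The New Linear CRL Algorithms

A *candidate* is a pair $S=(H',\mathcal G')$, where $H'$ is invertible and every edge of $\mathcal G'$ points from a smaller index to a larger one. Its features are $y'=H'^{-1}x=Ty$, with $T=H'^{-1}H$. Our first algorithm has two subroutines. One scores each candidate, and the other selects the sparsest candidate with a small score.

### 3.1 Subroutine 1: Scoring a candidate on collinear triples

If the parent values of three samples lie on a line, the unknown weights and intercept cancel from a linear contrast of the three child values. This holds however many parents there are.

Fix $i\ge2$ and put $\xi=y'_{[i-1]}$, $\eta=y'_i$ and $J=\mathrm{pa}_{\mathcal G'}(i)$. A *collinear triple* is a point $\omega=(\lambda,\xi_1,\xi_2,\xi_3)\in[0,1]\times(\mathbb R^{i-1})^3$ with

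$$
\xi_{2,J}=(1-\lambda)\xi_{1,J}+\lambda\xi_{3,J}.
$$

Its free coordinates are $\lambda,\xi_1,\xi_3$ and $\xi_{2,J^c}$. Let $\nu_i$ be the law under which they are independent, $\lambda$ is uniform, and every other scalar coordinate is standard Cauchy. Define

$$
R_1=\eta_2-(1-\lambda)\eta_1-\lambda\eta_3,\qquad R_2=R_1\cdot(\lambda\eta_2+\eta_3).
$$

If $f$ is the density of $(\xi,\eta)$ under $P$, set

$$
F_{ij}(\omega)=\int R_j\prod_{s=1}^3f(\xi_s,\eta_s)\,d\eta_s,\qquad
D(P,S)=\sum_{i=2}^d\sum_{j=1}^2\int F_{ij}^2\,d\nu_i .
$$

Let $a_0$ be the density of $\xi$. Let $m_s=m(\xi_s)$ and $v_s=v(\xi_s)$ be the conditional mean and variance of $\eta$ given $\xi=\xi_s$. With $\bar a=a_0(\xi_1)a_0(\xi_2)a_0(\xi_3)$,

$$
F_{i1}=\bar a\,\{m_2-(1-\lambda)m_1-\lambda m_3\},\qquad
F_{i2}=F_{i1}\,(\lambda m_2+m_3)+\bar a\,\lambda\,(v_2-v_3). \tag{2}
$$

Hence $D(P,S)=0$ whenever $P$ follows (1) with structure $S$.

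Each $F_{ij}$ is cubic in $P$. Its values in different environments could cancel on averaging, but its squares cannot, and a square needs six samples. Let $k_h$ be the uniform density on $[-h/2,h/2]^{i-1}$. For six observations from one environment, put

$$
\hat F_{ij}(\omega;x_1,x_2,x_3)=R_j\big(\eta(x_1),\eta(x_2),\eta(x_3)\big)\prod_{s=1}^3k_h\big(\xi(x_s)-\xi_s\big),
$$

$$
\Psi_h(S)=\sum_{i,j}\int\hat F_{ij}(\omega;x_1,x_2,x_3)\,\hat F_{ij}(\omega;x_4,x_5,x_6)\,d\nu_i(\omega). \tag{3}
$$

The mean of $\Psi_h(S)$ is $\mathbb E_\Pi D(P,S)+O(h)$.

Doubling the group size to estimate a squared norm is a familiar device (Gretton et al., 2005; Vandermeulen and Scott, 2019). Our use of degenerate designs is related to the "stayers" of Graham and Powell (2012) and to linearity testing (Blum et al., 1993).

Call $S$ *compatible* with an environment if there is a unit lower triangular matrix $U'$, with row $i$ supported on $\overline{\mathrm{pa}}_{\mathcal G'}(i)$, such that $U'T$ equals $U$ up to the order and scale of its rows. This says that the candidate's residuals are the true noise components.

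**Theorem 3.1.** *In an environment satisfying Assumptions 2.1 and 2.4, $D(P,S)=0$ implies that $S$ is compatible.*

### 3.2 Subroutine 2: Selecting the sparsest candidate

Compatibility and sparsity together give the ordering, the graph and the features. The next statement recasts the subspace arguments of Jin and Syrgkanis (2024) and Chen et al. (2026). It places no non-degeneracy condition on the candidate.

**Theorem 3.2.** *Suppose $S$ is compatible with each environment in a family whose rows $u_i$ span $\mathbb R^{\overline{\mathrm{pa}}(i)}$ for every $i$. After relabeling $\mathcal G$ in a suitable topological order, $T$ is lower triangular and $\mathcal G\subseteq\mathcal G'$. If also $|\mathcal G'|\le|\mathcal G|$, then $S\sim_{\mathrm{sur}}(H,\mathcal G)$.*

> **Algorithm 1.** *Input:* six samples from each of $K$ environments, and $L$.
>
> 1. Set $h=K^{-1/(2d^2+24d+4)}$. Take an $h$-net of $\mathcal H_L$ with at most $Ch^{-d^2}$ points.
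> 2. For each candidate $S$ with $H'$ in the net, average $\Psi_h(S)$ over the environments.
> 3. Among the candidates with average at most $\sqrt h$, return one with the fewest edges. If there is none, return any candidate.

The reduction to six samples does not depend on the mixing being linear.

**Theorem 3.3.** *Let the environments be drawn from an arbitrary law on distributions of $x$. Let $\psi$ be a measurable map into $\mathbb R^d$ such that $\psi(x)$ has a positive density in almost every environment. Suppose the six-sample law of $\psi(x)$ equals that of $y$ in some model (1) on $\mathcal G$ satisfying Assumption 2.4. Then, in almost every environment, $\psi(x)$ follows a linear structural causal model on $\mathcal G$ with independent noise components.*

### 3.3 A spectral algorithm for $2d+4$ samples

Algorithm 1 searches over a net. With larger groups, the three stages of Chen et al. (2026) can instead be applied to matrices averaged over environments.

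For $i$ points $x_1,\dots,x_i\in\mathbb R^i$, define $\chi(x_1,\dots,x_i)\in\mathbb R^i$ by

$$
\chi\cdot b=\det[x_2-x_1,\dots,x_i-x_1,b].
$$

Split each group into two halves of size $d+2$. A prime marks a quantity computed from the second half. We describe the population version first.

> **Algorithm 2.**
>
> 1. *Ordering.* Put $s=x_1+x_2$, $\chi=\chi(x_3,\dots,x_{d+2})$ and $N=(x_1-x_2)(x_1-x_2)^\top\chi\chi^\top$. Let
> $$\Gamma=\mathbb E\big[e^{-|s-s'|^2/2}\,\mathrm{vec}(N)\,\mathrm{vec}(N')^\top\big].$$
> For a standard Gaussian vector $g$, let $\tilde H$ hold the unit eigenvectors of the matrix with vectorization $\Gamma g$. Define $c_{ab}$ by $c_{ab}\cdot\mathrm{vec}(M)=(\tilde H^{-1}M\tilde H)_{ab}$. Order the columns of $\tilde H$, by topological sorting, so that $c_{ab}^\top\Gamma c_{ab}=0$ for $a<b$. Put $\tilde y=\tilde H^{-1}x$.
> 2. *Pruning.* For each $i$, compute $\chi$ from $i$ copies of $\tilde y_{[i]}$, and let $r=\chi_i\chi$, padded with zeros to length $d$. Put $\Gamma_i=\mathbb E[r\,r'^\top]$. For $j<i$, keep $j\to i$ exactly when the principal submatrix of $\Gamma_i$ on $\{j,\dots,d\}$ has larger rank than that on $\{j+1,\dots,d\}$.
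> 3. *Disentanglement.* Let row $l$ of $B$ be the orthogonal projection of the $l$-th coordinate vector onto $\bigcap_{i\in\overline{\mathrm{ch}}(l)}\mathrm{range}\,\Gamma_i$. Return $\tilde HB^{-1}$ and the graph.

In the sample version, expectations become symmetrized averages. In zero tests and rank computations, numbers smaller than $K^{-1/4}$ in absolute value count as zero. An intersection of subspaces is computed as the kernel of the sum of the projectors onto their orthogonal complements. The running time is $K\cdot\mathrm{poly}(d)$.

**Theorem 3.4.** *Suppose Assumptions 2.1–2.3 hold and $Q_1$ has finite moments of all orders. For almost every $g$, the population version of Algorithm 2 returns a pair $(H^*,\mathcal G^*)\sim_{\mathrm{sur}}(H,\mathcal G)$. The sample version satisfies $\mathbb P(\hat{\mathcal G}=\mathcal G^*)\to1$ and, up to column signs, $\hat H=H^*+O_P(K^{-1/2})$.*

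Step 1 builds on the use of Hessians of the log characteristic function in ICA (Yeredor, 2000). Steps 2 and 3 adapt the rank and intersection rules of the two papers above. What makes small groups usable is that the averaged matrices have exactly the right ranges at fixed $n$.

Theorems 3.1 and 3.2 are proved in Appendix A, and Theorems 3.3 and 3.4 in Appendix D.

## 4 Five Samples Are Not Enough

The mean of a polynomial statistic of $n$ samples is a polynomial of degree at most $n$ in the moments. The polynomial $\kappa_3^2$ has degree six, is nonnegative, and vanishes on Gaussian laws. No nonzero polynomial of lower degree has both properties.

**Theorem 4.1.** *Let $f$ be a polynomial of degree at most five in the first $N$ moments of a law on $\mathbb R$. If $f$ is nonnegative at every finitely supported law and vanishes at every Gaussian law, then $f=0$.*

By convex duality, skewed laws can then be mixed so that five samples look like a Gaussian mixture to any prescribed order.

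**Theorem 4.2.** *For every $N\ge3$ there is a law $\Pi_0$, supported on finitely many finitely supported laws $P$ on $\mathbb R$, each with $\kappa_3(P)\ne0$, that has the following property. If $\zeta\sim\mathbb E_{\Pi_0}P^{\otimes5}$, then the Taylor polynomial of degree $N$ of $\mathbb Ee^{t\cdot\zeta}$ is a polynomial in $p_1=\sum_st_s$ and $p_2=\sum_st_s^2$.*

Adding a small multiple of such noise to Gaussian noise acts, up to order $N$, like a perturbation of the Gaussian mean and variance. Adjusting the distribution of these two parameters across environments cancels the perturbation. Since every bivariate Gaussian law fits both causal directions, this yields Theorem 2.7(b). The proofs are in Appendix C.

## 5 Discussion

Linear CRL does not require learning any single environment. Six samples per environment suffice in every dimension, and six is the smallest group size that gives polynomial sample complexity.

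Two questions remain open. First, the exponent in Theorem 2.7(a) depends on $(d,L)$ and is not explicit. We do not know how the number of environments must grow with $d$ when $n$ is fixed. Second, Theorem 2.7(b) is a lower bound on sample complexity. It does not rule out exact identifiability from fewer than six samples when the number of environments is unlimited.

## Appendix A. Proof of Theorem 2.6

By enlarging $L$ if necessary, we may assume $H,H'\in\mathcal H_L$. The density of $y$ is $\prod_iq_i(u_i\cdot y)$, and it and its gradient are bounded by $Ce^{-|y|/C}$. Hence the functions $a_r(\xi)=\int\eta^rf(\xi,\eta)\,d\eta$, for $r=0,1,2$, are Lipschitz and satisfy

$$
|a_r(\xi)|+|\nabla a_r(\xi)|\le Ce^{-|\xi|/C}. \tag{4}
$$

They are also $C$-Lipschitz in $H'$, uniformly in $\xi$.

Each $F_{ij}$ is a sum of products $a_{r_1}(\xi_1)a_{r_2}(\xi_2)a_{r_3}(\xi_3)$ with coefficients polynomial in $\lambda$. The mean of $\hat F_{ij}$ under $P^{\otimes3}$ is the same expression with $a_r*k_h$ in place of $a_r$. The two triples in (3) are independent given the environment, and $k_h\le h^{-d}$. So for $h\le1$,

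$$
|\mathbb E_P\Psi_h(S)-D(P,S)|\le Ch,\qquad \mathbb E_P\Psi_h(S)^2\le Ch^{-12d}. \tag{5}
$$

Also, $D(P,S)$ is $C$-Lipschitz in $H'$.

**Lemma A.1.** *Fix an environment satisfying Assumption 2.4, a candidate $S$, and $i\ge2$. There are an affine function $\ell_i$ of $\xi_J$ and a number $v_i^0$, with all coefficients bounded by $C$, such that $e_i=\eta-\ell_i$ satisfies*

$$
|\mathbb E_P[e_i\,\mu(\xi)]|+|\mathbb E_P[(e_i^2-v_i^0)\,\mu'(\xi)]|\le C\,D(P,S)^c \tag{6}
$$

*for all monomials $\mu$ of degree at most $3$ and $\mu'$ of degree at most $2$. If $D(P,S)=0$, then $\mathbb E_P[e_i\mid\xi]=0$ and $\mathbb E_P[e_i^2\mid\xi]=v_i^0$.*

*Proof.* Let $\delta=\sup_\omega(|F_{i1}|+|F_{i2}|)$.

*Step 1: bounding $\delta$.* By (4), the functions $F_{ij}$ are $C$-Lipschitz in the at most $3d$ free coordinates and decay exponentially in them. If $\delta>0$, the supremum is therefore attained at a point of norm at most $C/\delta$. On a box of side $c\delta$ containing that point, $|F_{i1}|+|F_{i2}|\ge\delta/2$ and the density of $\nu_i$ is at least $c\delta^{6d}$. Thus $D(P,S)\ge c\delta^{9d+2}$.

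*Step 2: control on one cube.* By (4), there is a cube $B$ of side $c$, with centre $\xi_0$ and $|\xi_0|\le C$, on which $a_0\ge c$. On $B$ we then have $|m|+v\le C$. By (2), every collinear triple in $B$ satisfies

$$
|m_2-(1-\lambda)m_1-\lambda m_3|\le C\delta. \tag{7}
$$

Taking $\lambda=0$ shows that $m(\xi)$ is within $C\delta$ of $\tilde m(\xi_J):=m(\xi_J,\xi_{0,J^c})$.

Choose a regular simplex of side $c$, centred at $\xi_{0,J}$, inside the $J$-projection of $B$. (It is a point if $J$ is empty.) Let $\ell_i$ be the affine interpolant of $\tilde m$ at its vertices. Each point of the simplex is reached from a vertex by at most $|J|$ successive convex combinations with vertices. So (7) gives $|\tilde m-\ell_i|\le C\delta$ on the simplex. After shrinking $B$ about $\xi_0$ by a fixed factor, $|m-\ell_i|\le C\delta$ on $B$.

Put $v_i^0=v(\xi_0)$. For $\xi\in B$, apply (2) to $\omega=(\tfrac12,\,2\xi_0-\xi,\,\xi_0,\,\xi)$. This gives $|v-v_i^0|\le C\delta$ on $B$.

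*Step 3: extension along segments.* For $0<\tau\le1$, let $E_\tau=\{a_0\ge\tau\}$. If $\xi\in E_\tau$, then (4) gives $|\xi|+|m(\xi)|\le C/\tau$. Take $\xi_1=\xi_0$, $\xi_3=\xi$ and $\lambda=c\tau$, so that $\xi_2=(1-\lambda)\xi_0+\lambda\xi$ lies in $B$. Then $\bar a\ge c\tau$, and (2) together with Step 2 gives

$$
|m-\ell_i|\le C\delta\tau^{-2},\qquad|v-v_i^0|\le C\delta\tau^{-3}\qquad\text{on }E_\tau .
$$

If $D(P,S)=0$, then $\delta=0$, and letting $\tau\to0$ proves the last claim and hence (6).

In general, $P(\xi\notin E_\tau)\le\sqrt\tau\int\sqrt{a_0}\le C\sqrt\tau$. Using Cauchy–Schwarz outside $E_\tau$, the left side of (6) is at most

$$
C(\delta\tau^{-3}+\delta^2\tau^{-4}+\tau^{1/4}).
$$

For $0<\delta\le1$, the choice $\tau=\delta^{1/4}$ makes this at most $C\delta^{1/16}$. For $\delta>1$ the same bound holds because the moments are bounded. Step 1 now gives (6). ∎

The next lemma is a cumulant form of the classical characterization of normality by linear regression with constant conditional variance (Kagan et al., 1973). We write $b^{[r]}$ for $r$ repeated arguments.

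**Lemma A.2.** *Let $e_i=y_i'-\ell_i$, where $\ell_i$ is affine in $y'_{\mathrm{pa}_{\mathcal G'}(i)}$. Suppose the noise variances are positive, and all but at most one noise component has a nonzero cumulant of some order in $\{3,\dots,\bar r\}$. Suppose that for each $i\ge2$ and each linear form $b$ in $y'_{[i-1]}$,*

$$
\mathrm{cum}(e_i,b^{[r-1]})=0\ \ (2\le r\le\bar r),\qquad \mathrm{cum}(e_i,e_i,b^{[r-2]})=0\ \ (3\le r\le\bar r). \tag{8}
$$

*Then $S$ is compatible. The conclusion also holds for formal cumulants that need not come from a distribution.*

*Proof.* Rescale the noise components to have variance one. We use downward induction on $i$. The hypothesis, true for $i=d$, is that $y'_{[i]}$ spans the same linear forms as some $i$ components of $z$.

Write $e_i=\alpha\cdot z+\text{const}$ in those components, where $\alpha\ne0$. By the case $r=2$ of (8) and a dimension count, $y'_{[i-1]}$ spans exactly the forms in those components that are orthogonal to $\alpha$.

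Suppose $\alpha_j\alpha_l\ne0$ for some $j\ne l$. We may assume $\kappa_r(z_j)\ne0$ for some $3\le r\le\bar r$. Take $b=\alpha_lz_j-\alpha_jz_l$. By multilinearity, the terms involving $\kappa_r(z_l)$ cancel in the following sum:

$$
\alpha_l\,\mathrm{cum}(e_i,b^{[r-1]})+\alpha_j\,\mathrm{cum}(e_i,e_i,b^{[r-2]})
=\kappa_r(z_j)\,\alpha_j\alpha_l^{r-2}(\alpha_j^2+\alpha_l^2)\ne0 .
$$

This contradicts (8). So, up to a constant, $e_i$ is a multiple of one component, and $y'_{[i-1]}$ spans the other $i-1$. This completes the induction. The linear parts of $e_1,\dots,e_d$ are the rows of the required $U'$. Only multilinearity was used. ∎

**Proof of Theorem 3.1.** By Lemma A.1, $\mathbb E_P[e_i\mid\xi]=0$ and $\mathbb E_P[e_i^2\mid\xi]=v_i^0$. For a linear form $b$ in $\xi$, the joint cumulant generating function $\Lambda(s,t)$ of $(e_i,b)$ therefore satisfies $\partial_s\Lambda(0,t)=0$ and $\partial_s^2\Lambda(0,t)=v_i^0$ near $t=0$. This gives (8) for every $\bar r$. A non-Gaussian law with exponential tails has a nonzero cumulant of order at least three, so Lemma A.2 applies. ∎

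**Proof of Theorem 3.2.** Label $\mathcal G$ topologically. Call the index of the last nonzero coordinate of a vector its *pivot*. If a set of vectors has distinct pivots, then exactly those pivots occur in its span. The row $u_i$ has pivot $i$.

Let $A_j$ be the span of the first $j$ rows of $T$, which is also the span of the first $j$ rows of $U'T$. By compatibility, in each environment $A_j=\mathrm{span}\{u_i:i\in I_j\}$ for a set $I_j$ of size $j$. This set is the pivot set of $A_j$, so it does not depend on the environment.

It follows that $A_j\supseteq\mathbb R^{\overline{\mathrm{pa}}(i)}$ for $i\in I_j$. Hence $A_j=\mathbb R^{I_j}$, and $I_j$ contains the parents of its members. The sets $I_j$ are nested, so we can relabel $\mathcal G$ topologically to have $I_j=[j]$. Then $T$ is lower triangular.

The matrix $U'TU^{-1}$ is now both lower triangular and a scaled permutation, so it is diagonal. Varying the environment gives

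$$
\mathbb R^{\overline{\mathrm{pa}}_{\mathcal G}(i)}\subseteq\mathrm{span}\{T_{l,\cdot}:l\in\overline{\mathrm{pa}}_{\mathcal G'}(i)\}. \tag{9}
$$

Comparing pivots shows $\mathcal G\subseteq\mathcal G'$.

If $|\mathcal G'|\le|\mathcal G|$, the graphs coincide, and (9) is an equality by dimension. Row $l$ of $T$ is then supported on $\bigcap_{i\in\overline{\mathrm{ch}}(l)}\overline{\mathrm{pa}}(i)=\overline{\mathrm{sur}}(l)$. ∎

**Proof of Theorem 2.6.** Label the second model topologically, and take $S=(H',\mathcal G')$. Under that model $D(\cdot,S)=0$ almost surely, so (5) gives $\mathbb E\Psi_h(S)=O(h)$. This mean depends only on $Q_6$. Applying (5) to the first model and letting $h\to0$ gives $\mathbb E_\Pi D(P,S)=0$.

By Theorem 3.1, $S$ is compatible with almost every environment of the first model. Assumption 2.2 and Theorem 3.2 give $|\mathcal G|\le|\mathcal G'|$. By symmetry the edge counts are equal, and Theorem 3.2 completes the proof. ∎

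## Appendix B. Proof of Theorem 2.7(a)

We use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). It states that if $f$ and $g$ are continuous semialgebraic functions on a compact semialgebraic set, and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^M\le M'|f|$ for some integer $M\ge1$ and some constant $M'$.

For a candidate $S$, define $\mathrm{err}(S)$ as the minimum, over isomorphisms $\pi:\mathcal G\to\mathcal G'$, of $\max\{|T_{\pi(i),j}|:j\notin\overline{\mathrm{sur}}(i)\}$. Put $\mathrm{err}(S)=1$ if there is no isomorphism.

**Lemma B.1.** *Consider a model in $\mathcal C(d,L,\gamma)$ and a candidate with $H'\in\mathcal H_L$ and $|\mathcal G'|\le|\mathcal G|$. If $\mathbb E_\Pi D(P,S)\le\beta$, then $\gamma\cdot\mathrm{err}(S)\le C\beta^c$.*

*Proof.* *Step 1: choosing finitely many environments.* The rows $u_i$ are bounded. By Markov's inequality, for $C$ large the event $\mathcal A=\{D(P,S)\le C\beta\}$ satisfies

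$$
\mathbb E_\Pi[(u_i\cdot b)^2\,1_{\mathcal A}]\ge|b|^2/(2L)\qquad\text{for all } b\in\mathbb R^{\overline{\mathrm{pa}}(i)}.
$$

For each $i$ we can therefore choose $|\overline{\mathrm{pa}}(i)|$ environments in $\mathcal A$, one at a time, so that each new row $u_i$ is at distance at least $(2L)^{-1/2}$ from the span of the earlier ones. These rows are bounded and have Gram determinant at least $c$. Allowing repetitions, we obtain $d^2$ environments in $\mathcal A$ with

$$
\sum_k(u_i^{(k)}\cdot b)^2\ge c|b|^2\qquad\text{for all } i\text{ and all } b\in\mathbb R^{\overline{\mathrm{pa}}(i)}. \tag{10}
$$

*Step 2: a compact parameter set.* Fix $\mathcal G$ and $\mathcal G'$. Consider all tuples consisting of $\gamma\in[0,1]$, matrices $H,H'\in\mathcal H_L$, and the following data for each of $d^2$ environments:

- a weight matrix on $\mathcal G$ with entries in $[-L,L]$;
- formal noise cumulants of orders one to four in $[-C,C]$, with variances at least $c$;
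- coefficients of the functions $\ell_i$, and numbers $v_i^0$, in $[-C,C]$.

Require (10). Also require $|\kappa_3|+|\kappa_4|\ge\gamma$ for all but at most one component in each environment. These tuples form a compact semialgebraic set. It contains the tuple supplied by Step 1 and Lemma A.1, because a density bounded by $L$ has variance at least $c$.

Let $f$ be the sum of the squares of all moments in (6), over nodes, monomials and environments. These moments have order at most four, so $f$ is a continuous semialgebraic function of the tuple. The same is true of $\gamma\cdot\mathrm{err}$.

Suppose $f=0$ and $\gamma>0$. The moment–cumulant relations give (8) with $\bar r=4$. By Lemma A.2, the candidate is compatible with all $d^2$ environments. By (10) and Theorem 3.2, $\mathrm{err}=0$.

Thus $\gamma\cdot\mathrm{err}$ vanishes wherever $f$ does, and the Łojasiewicz inequality gives $\gamma\cdot\mathrm{err}\le Cf^c$. There are finitely many pairs of graphs, so the constants depend only on $(d,L)$. At our tuple, (6) gives $f\le C\beta^c$. ∎

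**Proof of Theorem 2.7(a).** Apply (5), Chebyshev's inequality and a union bound over the net. Except with probability

$$
Ch^{-d^2-12d-2}/K=CK^{-1/2},
$$

every average computed by Algorithm 1 is within $Ch$ of $\mathbb E_\Pi D(P,S)$. Work on this event.

The true structure, labeled topologically, has $D=0$. Since $D$ is Lipschitz in $H'$, the candidate formed by the true graph and the nearest net point has average at most $Ch$. This is at most $\sqrt h$ once $K\ge C$.

The output $S$ therefore has at most $|\mathcal G|$ edges and satisfies $\mathbb E_\Pi D(P,S)\le2\sqrt h$. Lemma B.1 gives $\mathrm{err}(S)\le CK^{-c}/\gamma$. For $K\ge C(\gamma\varepsilon)^{-C}$ this is at most $\varepsilon<1$, so the graphs are isomorphic and $S$ is $\varepsilon$-correct. ∎

## Appendix C. Proofs for Section 4 and of Theorem 2.7(b)

Identify $m\in\mathbb R^N$ with the truncated series $M_m(t)=1+\sum_{j=1}^Nm_jt^j/j!$. For $(\mu,v)\in\mathbb R^2$, define $m*(\mu,v)$ by multiplying $M_m$ by $e^{\mu t+vt^2/2}$ and truncating. This is an action of the group $\mathbb R^2$. The $j$-th coordinate of $m*(\mu,v)$ is $m_j$ plus an affine function of $m_1,\dots,m_{j-1}$. The orbit of $0$ contains the moment vectors of all Gaussian laws. Call a polynomial *invariant* if this action preserves it.

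Let $\mathcal M$ be the set of moment vectors of finitely supported laws. It is convex. The standard Gaussian moment vector lies in its interior, since otherwise a separating hyperplane would give a nonzero nonnegative polynomial on $\mathbb R$ with nonpositive Gaussian mean.

**Lemma C.1.** *An invariant polynomial is constant if either (i) its degree is at most two, or (ii) its degree is at most five and it is nonnegative on $\mathbb R^N$.*

*Proof.* (i) Subtract a constant so that $f$ vanishes on the orbit of $0$. Regard $f$ as a function of the first $2N$ moments. Since $\deg f\le2$, we can write $f(m)=\Lambda\big(M_m(t_1)M_m(t_2)\big)$, where $\Lambda$ is a linear functional on symmetric series that reads only terms of degree at most $2N$.

Vanishing on the orbit says that $\Lambda(e^{\mu p_1+vp_2/2})=0$ for all $\mu,v$, where $p_1=t_1+t_2$ and $p_2=t_1^2+t_2^2$. So $\Lambda$ kills every product $p_1^ap_2^b$. These products span the symmetric polynomials in two variables, and hence $f=0$.

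(ii) Suppose $f$ is not constant. Being nonnegative, it has even degree, so $\deg f\le4$. Let $m_j$ be the variable of largest index on which $f$ depends. Because the action is triangular, $\partial_jf$ and $\partial_j^2f$ are invariant. By (i), $\partial_j^2f$ is constant. Thus

$$
f=\alpha m_j^2+b\,m_j+a,
$$

where $\alpha$ is a number and $a,b$ are polynomials in $m_1,\dots,m_{j-1}$.

Nonnegativity and dependence on $m_j$ force $\alpha>0$ and $b^2\le4\alpha a$ everywhere. Since $\deg a\le4$, this implies $\deg b\le2$. Then $\partial_jf=2\alpha m_j+b$ is a nonconstant invariant of degree at most two, contradicting (i). ∎

**Proof of Theorem 4.1.** Suppose $f\ne0$. Fix $m\in\mathbb R^N$ and let $v\to\infty$. After dividing coordinate $j$ by $v^{j/2}$, the vector $m*(0,v)$ converges to the standard Gaussian moment vector. Since $\mathcal M$ is invariant under this rescaling, $m*(0,v)\in\mathcal M$ for all large $v$.

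Expand $f(m*(0,v))$ in powers of $v$, with coefficients that are polynomials in $m$. Let $f_1\ne0$ be the leading coefficient. It has four properties:

- It is nonnegative on $\mathbb R^N$, by the previous paragraph.
- It has degree at most five, because the action is affine in $m$.
- It is invariant under the elements $(0,v)$, because shifting $v$ does not change a leading coefficient.
- It vanishes on the orbit of $0$, because the polynomial $f(0*(\mu,v))$ vanishes for $v>0$ and hence identically.

Now let $f_2\ne0$ be the leading coefficient in $\mu$ of $f_1(m*(\mu,0))$. It keeps these four properties and is also invariant under the elements $(\mu,0)$. By Lemma C.1(ii), $f_2$ is constant. It vanishes at $0$, a contradiction. ∎

**Proof of Theorem 4.2.** Let $\mathcal S$ be the space of symmetric polynomials of degree at most $N$ in $t_1,\dots,t_5$. Let $\mathcal S_0\subseteq\mathcal S$ be the subspace of polynomials in $p_1,p_2$. Let $\Phi(m)\in\mathcal S$ be the truncation of $\prod_{s=1}^5M_m(t_s)$. In the basis of monomial symmetric functions, the coordinates of $\Phi(m)$ are nonzero multiples of distinct monomials in $m$, each of degree at most five.

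The set $\mathcal M^*=\{m\in\mathcal M:\kappa_3\ne0\}$ is dense in $\mathcal M$. Suppose the convex hull of $\Phi(\mathcal M^*)$ does not meet $\mathcal S_0$. By separation in finite dimensions, some nonzero linear functional $\Lambda$ on $\mathcal S$ vanishes on $\mathcal S_0$ and is nonnegative on $\Phi(\mathcal M^*)$.

Then $\Lambda\circ\Phi$ is a nonzero polynomial of degree at most five that is nonnegative on $\mathcal M$. It vanishes at Gaussian laws, where $\Phi$ is the truncation of $e^{\mu p_1+vp_2/2}$. This contradicts Theorem 4.1. So some finite convex combination of points of $\Phi(\mathcal M^*)$ lies in $\mathcal S_0$, and its weights define $\Pi_0$. ∎

**Proof of Theorem 2.7(b).** It suffices to treat $n=5$. Begin with $d=2$ and $H=I$. Fix $N\ge3$, and take $\Pi_0$ and $\zeta$ from Theorem 4.2, with Taylor polynomial $F(p_1,p_2)$. Constants in this proof may depend on $N$.

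*Step 1: a common Gaussian mixture.* Parametrize bivariate Gaussian laws by their mean and covariance, $\vartheta\in\mathbb R^5$. Let $\rho$ be the probability density proportional to $\exp\{-1/(r^2-|\vartheta-\vartheta_0|^2)\}$ on a small ball of radius $r$ around a law $\vartheta_0$ with correlation $1/2$. Let $Q^0$ be the five-sample law of this Gaussian mixture.

Each such Gaussian law is uniquely represented on the graph $1\to2$ by $\theta=(w,\mu_1,v_1,\mu_2,v_2)$, where $y_1=z_1$, $y_2=wy_1+z_2$ and $z_i\sim N(\mu_i,v_i)$. The map $\vartheta\mapsto\theta$ is a diffeomorphism. The induced density $\rho_1(\theta)$ is smooth and compactly supported. By the form of $\rho$, for every multi-index $\alpha$ and every $a\in(0,1)$,

$$
|\partial^\alpha\rho_1|\le C_{\alpha,a}\,\rho_1^{1-a}. \tag{11}
$$

*Step 2: adding skewness.* Let $g_{\mu,v}$ be the density of $N(\mu,v)^{\otimes5}$. It satisfies $-\sum_s\partial_sg=\partial_\mu g$ and $\sum_s\partial_s^2g=2\partial_vg$. Since $\zeta$ is bounded, Taylor's formula gives

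$$
\mathbb E\,g_{\mu,v}(\,\cdot-\sigma\zeta)=F(\sigma\partial_\mu,\,2\sigma^2\partial_v)\,g_{\mu,v}+O(\sigma^{N+1})
$$

in $L^1$, uniformly over compact sets of $(\mu,v)$ with $v>0$.

In each environment, draw $P_1,P_2$ independently from $\Pi_0$, and add to each copy of $z_i$ an independent draw from $P_i$ multiplied by $\sigma$. Given $\theta$, the unperturbed five-sample density is

$$
G_\theta(Y_1,Y_2)=g_{\mu_1,v_1}(Y_1)\,g_{\mu_2,v_2}(Y_2-wY_1).
$$

The perturbed density is therefore $G^\sigma_\theta=\mathcal D_\sigma G_\theta+O(\sigma^{N+1})$ in $L^1$, where

$$
\mathcal D_\sigma=\prod_{i=1}^2F(\sigma\partial_{\mu_i},\,2\sigma^2\partial_{v_i}).
$$

This is a polynomial in $\sigma$ with constant term the identity. Its coefficients are constant-coefficient differential operators in $\theta$.

*Step 3: cancelling the perturbation.* Let $\mathcal E_\sigma$ be the formal inverse of the adjoint $\mathcal D_\sigma^*$, truncated after order $\sigma^N$. Put $\rho_\sigma=\mathcal E_\sigma\rho_1$, which has integral one. Integration by parts gives

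$$
\int G^\sigma_\theta\,\rho_\sigma\,d\theta=\int G_\theta\,\mathcal D_\sigma^*\rho_\sigma\,d\theta+O(\sigma^{N+1})=Q^0+O(\sigma^{N+1})\quad\text{in }L^1 .
$$

The function $\rho_\sigma$ may be negative. Apply (11) with $a=1/(N+1)$ to get $|\rho_\sigma-\rho_1|\le C\sigma\rho_1^{1-a}$. Thus $\rho_\sigma<0$ only where $\rho_1\le(C\sigma)^{N+1}$, and there $|\rho_\sigma|\le(C\sigma)^{N+1}$.

Draw $\theta$ from the normalized positive part of $\rho_\sigma$. This defines a model on $1\to2$ whose five-sample law is within $O(\sigma^{N+1})$ of $Q^0$ in total variation. The same construction, starting from the same $\rho$, gives such a model on $2\to1$.

*Step 4: the testing bound.* Let $\kappa_*>0$ be the least value of $|\kappa_3|$ on the support of $\Pi_0$, and set $\sigma=(\gamma/\kappa_*)^{1/3}$. Then every noise component in every environment has $|\kappa_3|\ge\gamma$.

For small $\gamma$, the added noise lies in $[-1,1]$, and $\theta$ lies in a fixed compact set. As $\gamma\to0$, the law of $w$ converges to a fixed law with positive variance. Both models thus lie in $\mathcal C(2,L_0,\gamma)$ for small $\gamma$, with $L_0$ independent of $N$. For $d>2$, add the same isolated nodes with standard Gumbel noise to both models.

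No output is $\varepsilon$-correct for both. Indeed, such an output has exactly one edge. The row of $\hat H^{-1}$ at the tail of that edge has entries at most $\varepsilon$ in absolute value outside column $1$, by the first model, and outside column $2$, by the second. Its norm is then at most $\varepsilon\sqrt d<1/L$, which is impossible for $\hat H\in\mathcal H_L$.

Success probability $2/3$ under both models therefore requires the laws of the full data to be at total variation distance at least $1/3$. That distance is at most $CK\sigma^{N+1}$. Hence

$$
K^*(5,\gamma,\varepsilon)\ge c_N\,\gamma^{-(N+1)/3}
$$

for all small $\gamma$. Since $N$ is arbitrary, the claim follows. ∎

## Appendix D. Proofs of Theorems 3.3 and 3.4

**Proof of Theorem 3.3.** Label $\mathcal G$ topologically, fix $i\ge2$, and use the notation of Section 3.1 with $y'=\psi(x)$ and $J=\mathrm{pa}(i)$. For small $|t|$, replace $R_j$ by $R_1e^{t(\eta_1+\eta_2+\eta_3)}$. All expectations below are finite, because the common six-sample law has exponential tails.

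Put $b_t(\xi)=\int e^{t\eta}f(\xi,\eta)\,d\eta$ and $m_t=\partial_t\log b_t$. The corresponding cubic functional is

$$
F_t(\omega)=b_t(\xi_1)b_t(\xi_2)b_t(\xi_3)\,\{m_t(\xi_2)-(1-\lambda)m_t(\xi_1)-\lambda m_t(\xi_3)\}.
$$

Under model (1), $m_t$ is affine in $\xi_J$, so $F_t=0$. By Assumption 2.4, its smoothed version $F_{t,h}$ is uniformly $O(h)$. As in (3), $\mathbb E\int F_{t,h}^2\,d\nu_i$ is the mean of a six-sample statistic. It therefore tends to zero for $\psi(x)$ as well.

Each $\xi_s$ has a density under $\nu_i$, so Lebesgue differentiation gives $F_{t,h}\to F_t$ almost everywhere. By Fatou's lemma, in almost every environment, $F_t=0$ almost everywhere for all small rational $t$.

Fix such an environment and such a $t$. Since $b_t>0$, the expression in braces vanishes almost everywhere. Only its first term involves $\xi_{2,J^c}$, so $m_t$ is almost everywhere a function of $\xi_J$. By Fubini's theorem, for some $\lambda\in(0,1)$,

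$$
m_t((1-\lambda)a+\lambda b)=(1-\lambda)m_t(a)+\lambda m_t(b)\quad\text{for almost all }(a,b).
$$

Replacing $(a,b)$ by $(a+\lambda u,\,b-(1-\lambda)u)$ leaves the left side unchanged. Hence, for each $u$, the increment $m_t(\cdot+\lambda u)-m_t$ is almost everywhere constant. That constant is an additive measurable function of $u$, so it is linear. Thus $m_t(\xi)=\alpha_t+\beta_t\cdot\xi_J$ almost everywhere.

The function $m_t(\xi)$ is nondecreasing in $t$, and an affine function that is nonnegative on the whole space has slope zero. So $\beta_t=\beta$ does not depend on $t$. Near zero, the conditional moment generating function of $\eta-\beta\cdot\xi_J$ given $\xi$ therefore does not depend on $\xi$. This residual is thus independent of all earlier coordinates. Applying this to every $i$ proves the theorem. ∎

**Proof of Theorem 3.4.** We first record that for $i$ independent copies of a vector in $\mathbb R^i$ with covariance $\Sigma\succ0$,

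$$
\mathbb E\,\chi\chi^\top=i!\,(\det\Sigma)\,\Sigma^{-1}. \tag{12}
$$

By affine equivariance it suffices to check this for mean zero and $\Sigma=I$. Up to sign, $\chi\cdot b$ is the determinant with columns $(1,x_1),\dots,(1,x_i),(0,b)$. The first $i$ columns are independent with identity second-moment matrix. Expanding the squared determinant gives mean $i!\,|b|^2$.

*Ordering.* In a given environment, write $x=Az$ with the noise scaled to unit variances. Let $O_j=AE_{jj}A^{-1}$, where $E_{jj}$ is a diagonal matrix unit.

Exchanging the $j$-th noise components of two samples preserves $s$ and reverses the sign of their difference. Hence

$$
\mathbb E_P[e^{\mathrm it\cdot s}(x_1-x_2)(x_1-x_2)^\top]=A\,\mathrm{diag}(d_j(t))\,A^\top
$$

for continuous functions $d_j$. Near $t=0$, with $\tau=A^\top t$ and $\varphi_j$ the characteristic function of $z_j$,

$$
d_j(t)=-2(\log\varphi_j)''(\tau_j)\prod_l\varphi_l(\tau_l)^2 .
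$$

These functions are linearly independent. In a linear relation, every $j$ with a nonzero coefficient has $(\log\varphi_j)''$ constant near zero, so $z_j$ is Gaussian. There is at most one such $j$, and $d_j(0)\ne0$, so the relation is trivial.

By (12),

$$
\mathbb E_P[e^{\mathrm it\cdot s}N]=d!\,(\det A)^2\sum_jd_j(t)\,O_j .
$$

For a real vector $c$ and a standard Gaussian $t$,

$$
c^\top\Gamma c=\mathbb E_\Pi\mathbb E_t\big|c\cdot\mathrm{vec}\,\mathbb E_P[e^{\mathrm it\cdot s}N]\big|^2 .
$$

So $\Gamma$ is positive semidefinite, and its range $\mathcal L$ is the smallest matrix space containing $O_1,\dots,O_d$ almost surely.

In a topological labeling, $H^{-1}O_jH=U^{-1}E_{jj}U$ is lower triangular with diagonal $E_{jj}$. Thus $H^{-1}\mathcal LH$ consists of lower triangular matrices and realizes every diagonal. For almost every $g$, the matrix $\Gamma g$ therefore has distinct real eigenvalues. In a suitable order, its eigenvectors make $H^{-1}\tilde H$ lower triangular. So the ordering sought in Step 1 exists.

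Take any such ordering, and put $M=A^{-1}\tilde H$. Almost surely, every $M^{-1}E_{jj}M$ is lower triangular. Each space of row vectors $\mathbb R^{[i]}$ is then invariant under all these projectors, so it is spanned by rows of $M$. Thus $M$ is lower triangular up to row order. This says that $\tilde H$, with the complete DAG, is compatible with almost every environment. By Theorem 3.2, we may relabel $\mathcal G$ topologically so that $T=\tilde H^{-1}H$ is lower triangular.

*Pruning.* The matrix $UT^{-1}$ is lower triangular and maps $\tilde y$ to independent components. So the last column of $\mathrm{Cov}_P(\tilde y_{[i]})^{-1}$ is a nonzero multiple of the vector $u_iT^{-1}$. By (12), so is $\mathbb E_Pr$. Assumption 2.2 then gives

$$
\mathrm{range}\,\Gamma_i=\mathbb R^{\overline{\mathrm{pa}}(i)}\,T^{-1}.
$$

This space has pivot set $\overline{\mathrm{pa}}(i)$. The rank of the principal submatrix on $\{j,\dots,d\}$ is the number of pivots that are at least $j$. Hence Step 2 returns $\mathcal G$.

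*Disentanglement.* The intersection in Step 3 equals $\mathbb R^{\overline{\mathrm{sur}}(l)}T^{-1}$. It lies in $\mathbb R^{[l]}$ and contains a vector with pivot $l$. So $B$ is lower triangular with positive diagonal, and row $l$ of $BT=(H^*)^{-1}H$ is supported on $\overline{\mathrm{sur}}(l)$.

*Sampling error.* The sample version of $\Gamma$ is an average of independent terms with finite variance, so its error is $O_P(K^{-1/2})$. Simple eigenvectors depend smoothly on the matrix, so $\tilde H$ has the same error up to column signs. Each sample $\Gamma_i$ is a polynomial in the estimate of $\tilde H^{-1}$ whose coefficients are such averages, so it has this error too.

Every thresholded number is therefore either $O_P(K^{-1/2})$ or converges to a nonzero constant. List the eigenvectors by eigenvalue and break sorting ties by a fixed rule. Then all discrete decisions agree with the population ones with probability tending to one. Finally, spectral projectors are smooth across a fixed eigenvalue gap, so the ranges, their intersections and $\hat H$ all have error $O_P(K^{-1/2})$. ∎
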